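# The Second Reflexivity Threshold: An Exact Criterion for Decentralized Learning in Multi-Agent Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

When several learners deploy models into a shared environment, each changes the data that the others see. Mahrous and Di Pietro (2026) summarize this feedback by a reflexivity matrix $\Gamma$. They prove that retraining converges when $\rho(\Gamma)<1$, and exhibit a noisy rank-one family with $\rho(\Gamma)=1+\varepsilon$ on which excess loss grows linearly for $O(1/\varepsilon)$ rounds. They ask which supercritical systems remain learnable. We answer this question, in the minimax sense, for every matrix $\Gamma$. The answer depends on a second spectral quantity, the *split radius* $\rho_2(\Gamma)\le\rho(\Gamma)$, which measures the feedback that two disjoint but linked groups of agents can each sustain. Decentralized learners achieve sublinear cumulative excess loss if and only if $\rho_2(\Gamma)<1$. At or above this threshold, loss is linear at every horizon, even without noise, although a centralized learner succeeds. Below it, loss is polylogarithmic if $\rho(\Gamma)\le1$ and polynomial otherwise. For every irreducible network just above $\rho(\Gamma)=1$, the minimax loss is $\widetilde\Theta(T^{d/(d+2)})$, where $d$ is the smallest model dimension of any agent.

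## 1 Introduction

Lenders, traders and platforms train on data that their earlier models helped to produce. When they serve the same population, they also train on the consequences of each other's models. Usually none of them sees the others' deployments or data.

Mahrous and Di Pietro (2026) study this situation through a nonnegative matrix $\Gamma$, whose entry $\Gamma_{ia}$ bounds the effect of agent $a$ on the best response of agent $i$. Their main result is a transition at spectral radius $\rho(\Gamma)=1$. Below one, exact retraining has bounded cumulative excess loss. Above one, their lower bound covers rank-one matrices and lasts $O(1/(\rho(\Gamma)-1))$ rounds, with noise variance of the same order. It applies equally to centralized learners. It therefore leaves open what happens at long horizons, and whether decentralization matters.

For which matrices can agents with only local information eventually learn a stable profile?

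Call a strongly connected set of agents a *core* if its principal submatrix of $\Gamma$ has spectral radius at least one. A core exists exactly when $\rho(\Gamma)\ge1$. We show that learning is impossible exactly when there are *two disjoint cores, one of which can influence the other*. We write this condition as $\rho_2(\Gamma)\ge1$. Under noisy local observations, the minimax cumulative excess loss over $T$ rounds has three phases.

| Condition | Minimax loss |
|---|---|
| $\rho_2(\Gamma)<1$ and $\rho(\Gamma)\le1$ | at most polylogarithmic |
| $\rho_2(\Gamma)<1<\rho(\Gamma)$ | polynomial and sublinear |
| $\rho_2(\Gamma)\ge1$ | linear |

**Contributions.** First, we give a decentralized learner with sublinear loss whenever $\rho_2(\Gamma)<1$. This condition allows $\rho(\Gamma)$ to be arbitrarily large, and we assume no lower bound on the actual influence between agents. Second, for every matrix with $\rho_2(\Gamma)\ge1$, we construct two systems that force linear loss at all horizons. Third, we extend the finite-horizon lower bound of Mahrous and Di Pietro from rank-one matrices to all supercritical matrices, and obtain a polynomial lower bound at long horizons. It matches our upper bound, up to logarithms, for every irreducible network just above $\rho(\Gamma)=1$. Theorem 3 collects these results.

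## 2 Related Work

Three bodies of work are relevant: single-agent performativity, its multi-agent extension, and learning without communication.

**Performative prediction.** Perdomo et al. (2020) proved convergence of retraining under weak feedback, and Mendler-Dünner et al. (2020) treated stochastic updates. Slightly above the scalar threshold, Anagnostides et al. (2026) proved PPAD-hardness and query lower bounds exponential in the dimension. Diakonikolas (2025) and Bravo et al. (2026) bound the residuals attainable for expansive maps by Halpern-type methods. Farina and Perdomo (2026b) find a single stable model from samples up to and including the scalar threshold. These results concern one learner with full information. Our impossibility result holds in fixed dimension and comes from the division of information among agents.

**Multi-agent performativity.** Narang et al. (2023) give scalar sufficient conditions for convergence. Wang et al. (2023) give spectral conditions for quadratic network models, and Piliouras and Yu (2023) show that particular dynamics become chaotic. Farina and Perdomo (2026a) obtain stability of a *mixture* of deployments under arbitrary feedback. This does not bound the loss studied here, which compares each deployment with its own best response. The closest work is Mahrous and Di Pietro (2026), from which we take the model, the matrix $\Gamma$, the loss and the information constraint.

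**Uncoupled learning and technical tools.** Impossibility results for uncoupled dynamics go back to Hart and Mas-Colell (2003). The idea that a player cannot react to players who do not affect it underlies the impossibility results of Babichenko (2012), and Young (2009) excludes it by assuming interdependence. We determine which sensitivity matrices permit this obstruction, and show that it is the only one.

We also borrow several devices:

- Signaling through actions is used in multiplayer bandits (Boursier and Perchet, 2019; Chang and Karthik, 2025).
- Intersecting families are the classical way to guarantee a unique leading group (Garcia-Molina and Barbara, 1985). Our election resembles the initial-clique protocol of Fischer et al. (1985).
- Adaptive subdivision and hidden-bump lower bounds come from Lipschitz bandits (Kleinberg, 2004; Kleinberg et al., 2008).
- Nested bisection appears in Shellman and Sikorski (2003) and Hollender et al. (2023).

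## 3 Model

Agent $i\in\{1,\dots,k\}$ deploys $w_i\in\mathbb R^{d_i}$. A profile $w$ induces a distribution $\mathcal D(w)$, and hence risks and best responses
$$F_i(u;w)=\mathbb E_{z\sim\mathcal D(w)}\,\ell_i(u;z),\qquad B_i(w)=\arg\min_u F_i(u;w).$$
A performatively stable equilibrium is a fixed point of $B=(B_1,\dots,B_k)$.

Write $d_S=\sum_{i\in S}d_i$ and $N=\sum_i d_i$. Let $|w|$ be the vector of Euclidean norms of the blocks of $w$, and let $\|w\|=\max_i\|w_i\|_2$. The *residual* of a profile is $\operatorname{res}(w)=\|w-B(w)\|$.

**Main assumptions.** The first two assumptions are those of Mahrous and Di Pietro.

**Assumption 1 (Curvature).** Each $F_i(\cdot;w)$ is $\mu_i$-strongly convex and $L_i$-smooth, with $0<\mu_i\le L_i$.

**Assumption 2 (Sensitivity).** For a nonnegative matrix $\Gamma$ and all $i,u,w,w'$,
$$\|\nabla_u F_i(u;w)-\nabla_u F_i(u;w')\|_2\le\mu_i\,(\Gamma|w-w'|)_i .$$

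Their Theorem 2 states that these assumptions imply the entrywise inequality
$$|B(w)-B(w')|\le\Gamma\,|w-w'|. \tag{1}$$
The proof of their Theorem 4 shows that any map satisfying (1) with $\rho(\Gamma)<1$ contracts a weighted maximum norm, and so has a unique fixed point. For larger $\Gamma$, existence must be assumed.

**Assumption 3 (Equilibrium).** There is an equilibrium $w^\star$ with $\|w^\star\|\le R$, where $R>0$.

**Assumption 4 (Local feedback).** In round $t$, agent $i$ chooses a deployment $w_{i,t}$ and a private evaluation point $u$. It receives an estimate of $\nabla_uF_i(u;w_t)$ that is conditionally unbiased and has conditional mean squared error at most $\sigma^2$.

The gradient of the loss on a sample from $\mathcal D(w_t)$ is the standard example of such feedback.

**Definition 1 (Minimax loss).** In a *decentralized learner*, each agent's choices depend only on its own history and randomness, the horizon $T$, and the parameters $(\Gamma,d_i,\mu_i,L_i,R,\sigma)$. Let
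$$\operatorname{Reg}_T=\sum_{t<T}\sum_i\big(F_i(w_{i,t};w_t)-F_i(B_i(w_t);w_t)\big),\qquad V_T(\Gamma)=\inf\sup\mathbb E\operatorname{Reg}_T .$$
The infimum is over decentralized learners, and the supremum is over systems satisfying Assumptions 1–4.

By Assumption 1, the loss in one round lies between $\frac12\min_i\mu_i\operatorname{res}(w_t)^2$ and $\frac12\sum_iL_i\operatorname{res}(w_t)^2$. Constants in asymptotic notation may depend on the known parameters. They never depend on $T$ or on the system.

Our lower bounds use the observation model of Mahrous and Di Pietro. Given a map $B$ satisfying (1), its *Gaussian system* has
$$\ell_i(u;z)=\tfrac{\mu_i}{2}\|u-z_i\|_2^2,\qquad \mathcal D(w)=\mathcal N(B(w),\sigma_0^2I),\qquad \sigma_0=\sigma/\max_i\big(\mu_i\sqrt{d_i}\big).$$
This system has best-response map $B$ and satisfies Assumptions 1, 2 and 4. The feedback of agent $i$ is equivalent to observing $z_i$.

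## 4 The Reduction: From $\Gamma$ to Its Cores

Draw an edge $a\to i$ when $\Gamma_{ia}>0$. A set is *strongly connected* if the subgraph it induces is, and singletons count as strongly connected. The *classes* are the strongly connected components. Let $\Gamma_S$ be the principal submatrix on $S$, with $\rho(\Gamma_\emptyset)=0$.

We use the following parts of Perron–Frobenius theory. The spectral radius of a nonnegative matrix is monotone in its entries and equals the largest spectral radius of a class. An irreducible matrix has positive left and right Perron vectors, unique up to scale, and its proper principal submatrices have strictly smaller spectral radius.

**Definition 2 (Cores and split radius).** A *core* is a strongly connected set $S$ with $\rho(\Gamma_S)\ge1$. A class that is a core is *critical*. The *split radius* is
$$\rho_2(\Gamma)=\max_{S,S'}\ \min\{\rho(\Gamma_S),\rho(\Gamma_{S'})\},$$
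where $S,S'$ range over disjoint strongly connected sets with a directed path from $S$ to $S'$. It is zero if no such pair exists.

For irreducible $\Gamma$, this is the maximum of $\min\{\rho(\Gamma_U),\rho(\Gamma_{U^c})\}$ over all sets $U$ of agents.

When $\rho(\Gamma)>1$, define two integers between $1$ and $N$:
$$\underline d=\max_{S:\,\rho(\Gamma_S)>1}\ \min_{i\in S}d_i,\qquad 
\overline d=\max_{\substack{\text{classes }C\\ \rho(\Gamma_C)>1}}\ \min\{d_H:\ H\subseteq C,\ \rho(\Gamma_{C\setminus H})<1\}.$$

**Theorem 3 (Phases of decentralized learning).** *Let $\Gamma$ be any nonnegative matrix, and let $\sigma>0$.*

1. *If $\rho_2(\Gamma)<1$ and $\rho(\Gamma)\le1$, then $V_T(\Gamma)=O(\log^{N+4}T)$.*
2. *If $\rho_2(\Gamma)<1<\rho(\Gamma)$, then*
$$V_T(\Gamma)=\Omega\big(T^{\underline d/(\underline d+2)}\big)\qquad\text{and}\qquad V_T(\Gamma)=O\big(T^{\overline d/(\overline d+2)}\log^3T\big).$$
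*The lower bound also holds for centralized learners.*
3. *If $\rho_2(\Gamma)\ge1$, then $V_T(\Gamma)=\Theta(T)$. This remains true when $\sigma=0$.*

*In particular, $V_T(\Gamma)=o(T)$ if and only if $\rho_2(\Gamma)<1$.*

**Corollary 4 (Exact exponents).** *Let $\rho(\Gamma)>1$ and $\sigma>0$. Then $V_T(\Gamma)=\widetilde\Theta(T^{d/(d+2)})$, with $d=\min_id_i$, in each of the following cases.*

1. *$\Gamma$ is irreducible and all its proper principal submatrices have spectral radius below one. This holds for every irreducible matrix rescaled to have spectral radius slightly above one.*
2. *All $d_i$ are equal, and deleting some agent leaves spectral radius below one.*

*Proof.* In both cases some agent belongs to every core, so $\rho_2(\Gamma)<1$. The definitions give $\underline d=\overline d=d$. ∎

The upper bounds rest on a reduction: once one core in each critical class has chosen its deployments, the remaining agents face a contraction. For a critical class $C$, let $A(C)$ consist of $C$ and all agents with a path to $C$. By (1), $B_{A(C)}$ depends only on $w_{A(C)}$. If $\rho_2(\Gamma)<1$, Definition 2 gives
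$$\text{any two cores in }C\text{ intersect, and no other critical class meets }A(C). \tag{2}$$

We also need a stability estimate. Suppose $\rho(\Gamma_E)<1$, and let $\partial E$ be the set of agents outside $E$ with an edge into $E$. Since $(I-\Gamma_E)^{-1}$ is nonnegative, (1) implies that for all profiles $y,y'$,
$$\|y_E-y'_E\|=O\big(\|y_{\partial E}-y'_{\partial E}\|+\|(y-B(y))_E\|+\|(y'-B(y'))_E\|\big). \tag{3}$$

**Lemma 5 (Pinning).** *Suppose $\rho_2(\Gamma)<1$. Choose one core in each critical class, and let $P$ be their union.*

1. *For each $u\in\mathbb R^{d_P}$ there is a unique profile $y=\Phi_P(u)$ with $y_P=u$ and $y_i=B_i(y)$ for $i\notin P$. The map $\Phi_P$ is $O(1)$-Lipschitz, and $\Phi_P(w^\star_P)=w^\star$.*
2. *If $K$ is the core chosen in $C$, then $y_{A(C)}$ depends only on $K$ and $u_K$. So does*
$$f_K(u_K):=u_K-B_K(y).$$
*The map $f_K$ is $O(1)$-Lipschitz and vanishes at $w_K^\star$.*

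*Proof.* By (2), $P^c$ contains no core, so $\rho(\Gamma_{P^c})<1$. Hence $B_{P^c}(u,\cdot)$ has a unique fixed point. The Lipschitz bound is (3) with $E=P^c$, and uniqueness gives $\Phi_P(w_P^\star)=w^\star$.

Again by (2), $A(C)\cap P=K$. The equations for the agents in $A(C)\setminus K$ involve only blocks in $A(C)$, and have a unique solution given $u_K$. The claims about $f_K$ now follow from (1). ∎

## 5 Below the Second Threshold: Election and Sublinear Excess Loss

Assume $\rho_2(\Gamma)<1$ throughout this section. The difficulty is that $\Gamma$ only bounds influences from above. Any link may be absent or too weak to carry a signal, so the agents cannot count on pooling their observations.

The learner exploits a dichotomy at each scale. If the detectable links support no core, retraining contracts at that scale. Otherwise, the members of such a core can signal to one another, and they take over the search as a *team*. Agents in a team are *leaders*, and all others are *followers*. Followers keep retraining and need not know whether a team exists.

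**Constants.** Let $\gamma$ be the largest row sum of $\Gamma$, and let $\mathcal Q_S=[-2R,2R]^{d_S}$. Fix the following, in order.

- By Lemma 5, choose $r_0\ge R$ that bounds $\|\Phi_P(u)\|$ and $\|f_K(u_K)\|$ for all choices of cores and all $u\in\mathcal Q_P$. Put $r_l=2^{-l}r_0$.
- Let $\zeta\in(0,\frac12]$ satisfy condition (8) of Appendix A, which involves only $\Gamma$ and $N$. Put $\delta=\zeta/(\gamma+2)$.
- Consider the finitely many matrices $M$ with $\rho(M)<1$ obtained by setting entries of $\Gamma$ to zero. Choose $\Lambda\ge1$ and $m$ such that all of them satisfy $\sum_{t\ge0}\|M^t\|_\infty\le\Lambda$ and $\|M^m\|_\infty\le\delta/2$.
- Put $\eta=\delta/(2\Lambda k(2\gamma+7))$. Let $\mathcal Z_i$ be a finite $\eta$-net in the centered ball of radius $5\Lambda$ in $\mathbb R^{d_i}$, and let $\mathcal Z=\prod_i\mathcal Z_i$.

Each agent projects its deployments onto the centered ball of radius $7\Lambda r_0$. If estimation errors leave an instruction undefined, it deploys zero.

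**Holds.** Time is divided into holds, on a timetable that does not depend on the data. In a *level-$l$ hold*, the profile $w$ stays fixed for $n_l=\lceil c_0\,4^l\log T\rceil\ge4^l$ rounds, and each agent estimates its own $B_i(w)$.

**Lemma 6 (Accuracy).** *For a large enough constant $c_0$, with probability at least $1-1/T$, all estimates in the first $T$ holds have error at most $\eta r_l$, where $l$ is the level of the hold.*

*Proof.* Deployments are bounded, so $\|B(w)\|=O(1)$. Agent $i$ runs stochastic gradient descent on $F_i(\cdot;w)$ from zero, with steps $h_t=2/(\mu_i(t+t_0))$ and $t_0=2L_i^2/\mu_i^2$. The mean squared error satisfies $v_{t+1}\le(1-\mu_ih_t)v_t+h_t^2\sigma^2$, so $v_t=O(1/(t+1))$.

A run of length $O(4^l)$ therefore has error at most $\eta r_l/\sqrt{d_i}$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the coordinatewise median of $O(\log T)$ runs has error at most $\eta r_l$, except with probability $1/(kT^2)$. A union bound completes the proof. ∎

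The failure event contributes $O(1)$ to the expected loss. From now on we assume that all estimates are accurate. We will repeatedly use the following consequence of $n_lr_l^2=O(\log T)$:
$$\text{a level-}l\text{ hold at a profile of residual }O(r_l)\text{ costs }O(\log T). \tag{4}$$

**The schedule.** Stage $j=0,1,\dots$ starts with a center $x^j$, of which each agent knows its own block. We set $x^0=0$. Each stage has four steps, whose subroutines are defined below.

1. *Survey.* Hold every profile of the grid $x^j+r_j\mathcal Z$ at level $j$. For $a\ne i$, agent $i$ records a link $a\to i$ if two grid profiles differing only in block $a$ gave it estimates more than $4\eta r_j$ apart. Let $G_j$ be the graph of recorded links.
2. *Election.* A strongly connected component $K$ of $G_j$ becomes a permanent team if $\rho(\Gamma_K)\ge1$ and it contains no leader. Its first *incumbent* is the projection of $x_K^j$ onto $\mathcal Q_K$.
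3. *Search.* Using $Q_j$ query slots, each team $K$ finds a new incumbent $u\in\mathcal Q_K$ with $\|f_K(u)\|=O(r_j)$.
4. *Recentering.* Run $\mathrm{Settle}(j)$ with the teams at their new incumbents. The resulting profile is $x^{j+1}$.

A recorded link reflects a nonzero change of $B_i$, so $G_j$ is a subgraph of the graph of $\Gamma$. Teams are therefore disjoint cores. By (2), each critical class contains at most one team.

We prove by induction that the following hold at the start of stage $j$, with constants independent of $j$.

- **(I1)** $\|x^j\|\le2r_0$ and $\operatorname{res}(x^j)=O(r_j)$.
- **(I2)** The incumbent $u$ of every team $K$ satisfies $\|f_K(u)\|=O(r_j)$.
- **(I3)** Every critical class $C$ without a team satisfies $\|x^j_{A(C)}-w^\star_{A(C)}\|\le r_j$.

These statements hold for $j=0$. Assume them up to stage $j$. By (I3) and Lemma 5, teams elected in stage $j$ also satisfy (I2).

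**Signaling.** The first subroutine turns each recorded link into a reusable channel.

**Lemma 7 (Exchange).** *Let $l\le j$, and let each agent have a message of $O(1)$ bits. A fixed sequence of $O(1)$ level-$l$ holds, of total cost $O(\log T)$, delivers each message to all descendants of its sender in $G_l$.*

*Proof.* To broadcast a bit from agent $a$, go through all ordered pairs $(v,v')$ of profiles in $x^l+r_l\mathcal Z$ that differ only in block $a$. The other agents deploy the common blocks. Agent $a$ deploys $v_a$ to send zero and $v'_a$ to send one.

An agent that recorded $a\to i$ examines a pair that witnessed the link. Its new estimate is within $2\eta r_l$ of the stored estimate for the deployed profile, and farther than $2\eta r_l$ from the other stored estimate. It therefore decodes the bit.

Make $k$ passes, in each of which every agent broadcasts a table of the messages it knows. By (I1) and (1), all profiles used have residual $O(r_l)$, so (4) bounds the cost. ∎

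The election uses one exchange at level $j$. Each agent sends its recorded incoming links and whether it is a leader. An agent then knows the subgraph of $G_j$ induced by its ancestors. This determines its own component, so all members of a component make the same decision.

**Retraining around the teams.** In $\mathrm{Settle}(l)$, for $l\le j$, every team $K$ deploys a fixed point $u_K$ of its choice in the cube $\mathcal Q_K$. The followers start from zero. At each level $0,1,\dots,l$ they perform $m$ retraining steps. A step consists of one hold at that level, after which each follower replaces its deployment by its estimate.

For the analysis, apply Lemma 5 as follows. In a class with a team $K$, choose $K$ and pin it at $u_K$. In a critical class $C$ without a team, choose $C$ and pin it at $w_C^\star$. Let $y$ be the resulting profile. Then $y_{A(C)}=w^\star_{A(C)}$ for each critical class without a team. Consequently $y_i=B_i(y)$ for every follower, and the residual of $y$ on a team $K$ is $f_K(u_K)$.

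**Lemma 8 (Settling).** *During level $l\le j$ of a Settle call, every profile is within $2\Lambda r_l$ of $y$. At the end of that level, the profile is within $\delta r_l$ of $y$.*

*Proof.* Form $M$ from $\Gamma$ by setting two kinds of entries to zero:

- all entries in the rows of leaders;
- the entries $\Gamma_{ia}$ for which $i$ lies in a critical class without a team, $a\ne i$, and $a\to i$ is not in $G_l$.

We first show that $\rho(M)<1$. Otherwise some set $S$, strongly connected in the graph of $M$, has $\rho(M_S)\ge1$. It is a core of $\Gamma$ and contains no leader. By (2), its class has no team. Thus $S$ is strongly connected in $G_l$, and the component of $G_l$ containing $S$ would have been elected in stage $l$. This is a contradiction.

Next suppose $\|w-y\|\le2\Lambda r_l$, and let $w^+$ be the profile after one step. We claim that
$$|w^+-y|\le M|w-y|+k(2\gamma+7)\eta r_l\mathbf 1. \tag{5}$$
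For leaders the left side is zero. For followers whose row of $\Gamma$ was not modified, (5) follows from (1) and Lemma 6.

It remains to treat an agent $i$ in a critical class $C$ without a team. By (I3) at stage $l$, both $w_{A(C)}$ and $y_{A(C)}$ are within $(2\Lambda+1)r_l$ of $x^l_{A(C)}$. They therefore lie in the surveyed region. Blocks outside $A(C)$ do not affect $B_i$, so we may replace them by those of $x^l$.

Pass from $w$ to $y$ one block at a time. If $a=i$ or the link $a\to i$ was recorded, bound the change due to block $a$ by (1). Otherwise, round the two profiles to the grid, rounding their common blocks identically. Each rounding changes $B_i$ by at most $\gamma\eta r_l$. Since no link was recorded, the two grid values of $B_i$ differ by at most $6\eta r_l$. Summing over blocks and adding the estimation error proves (5).

Level $0$ begins within $r_0$ of $y$, because $\|y\|\le r_0$. Suppose level $l$ begins within $r_l$ of $y$. By induction on $t$, (5) applies at each step and bounds the distance after $t$ steps by
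$$\|M^t\|_\infty r_l+\Lambda k(2\gamma+7)\eta r_l=\big(\|M^t\|_\infty+\delta/2\big)r_l\le2\Lambda r_l .$$
For $t=m$, the middle expression is at most $\delta r_l\le r_{l+1}$. This also supplies the hypothesis for the next level. ∎

**Queries.** Measuring a poor candidate to high precision would be expensive. A team therefore stops measuring as soon as the residual becomes visible.

**Lemma 9 (Queries).** *A query slot in stage $j$ can be implemented at cost $O((j+1)^2\log T)$. In it, each team $K$ may query one point $u\in\mathcal Q_K$. All its members receive the same pair $(\hat f,\lambda)$, with $\lambda\ge r_j$, such that*
$$\|\hat f-f_K(u)\|\le\zeta\lambda,\qquad\|f_K(u)\|\le4\lambda,\qquad\text{and either }\lambda=r_j\text{ or }\|\hat f\|>\lambda. \tag{6}$$

*Proof.* The slot has parts $l=0,\dots,j$. Part $l$ consists of $\mathrm{Settle}(l)$, a level-$l$ hold of the resulting profile, and one exchange at each of the levels $0,\dots,j$. A team settles at $u$ until its query is answered, and at its incumbent afterwards. A team with no query uses its incumbent throughout.

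We maintain that $\|f_K(u)\|\le4r_l$ whenever $u$ is used in part $l$. For $l=0$ this follows from the choice of $r_0$.

By Lemmas 6 and 8, the hold gives member $i$ its block of $f_K(u)$ with error at most $(\gamma\delta+\eta)r_l$. This estimate has norm at most $5r_l$. The member rounds it to $r_l\mathcal Z_i$, so that it takes $O(1)$ bits, and sends it in the exchange whose level is the stage at which $K$ was elected. The team is strongly connected in that graph. All members thus obtain the same $\hat f$, with error at most $(\gamma\delta+2\eta)r_l\le\zeta r_l$.

If $\|\hat f\|>r_l$ or $l=j$, the answer is $(\hat f,r_l)$, and (6) holds. Otherwise $\|f_K(u)\|\le2r_l=4r_{l+1}$, and the team continues.

In part $l$, every team $K$ uses a point where $f_K$ has norm $O(r_l)$, by the preceding bound or by (I2). Hence $\operatorname{res}(y)=O(r_l)$. By Lemmas 7 and 8, (4) applies to every hold in the slot. There are $O((j+1)^2)$ such holds. ∎

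Since its members receive identical answers, a team can run any deterministic search procedure.

**Lemma 10 (Search).** *Let $K$ be a team in a class $C$. From answers satisfying (6), it can find $u\in\mathcal Q_K$ with $\|f_K(u)\|=O(r_j)$ using*

1. *$O(2^{j\overline d})$ queries if $\rho(\Gamma_C)>1$;*
2. *$O((j+1)^N)$ queries if $\rho(\Gamma_C)=1$.*

*Proof.* Part 2 is proved in Appendix A. For part 1, note that (6) implies
$$\tfrac14\|f_K(u)\|\le\lambda\le\max\{r_j,\,2\|f_K(u)\|\}.$$
Subdivide $\mathcal Q_K$ dyadically. By Lemma 5, there is a known constant $c_1\ge1$ such that $\|f_K\|\le c_1r_l$ at the center of any depth-$l$ cube containing $w_K^\star$.

Start from $\mathcal Q_K$. At each depth $l\le j$, query the centers of the current cubes, keep those with $\lambda\le2c_1r_l$, and subdivide them. A cube containing $w_K^\star$ is always kept, and every kept center has $\|f_K\|\le8c_1r_l$. Return any center kept at depth $j$.

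To count the kept centers, choose $H\subseteq C$ with $d_H\le\overline d$ and $\rho(\Gamma_{C\setminus H})<1$. By (2), the set $E=A(C)\setminus H$ has $\rho(\Gamma_E)<1$, and $\partial E\subseteq H$.

To a center $u$ kept at depth $l$, associate the profile $y$ of Lemma 5 with $K$ pinned at $u$ and all other critical classes pinned at $w^\star$. Then $\|y\|\le r_0$ and $\operatorname{res}(y)=O(r_l)$. For two such centers, (3) gives
$$\|u-u'\|=O(\|y_H-y'_H\|+r_l).$$
Cover the possible values of $y_H$ by $O(2^{ld_H})$ sets of diameter $r_l$. Distinct centers at depth $l$ are $\Omega(r_l)$ apart, so each set accounts for $O(1)$ centers. Each kept cube has $O(1)$ children. Summing over $l\le j$ gives $O(2^{j\overline d})$ queries. ∎

*Proof of the upper bounds in Theorem 3.* For a large constant $c_2$, take $Q_j=\lceil c_2 2^{j\overline d}\rceil$ if $\rho(\Gamma)>1$, and $Q_j=\lceil c_2(j+1)^N\rceil$ otherwise.

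Lemma 10 gives (I2) at stage $j+1$. Its constant does not depend on the previous incumbent, because each search starts afresh. Lemma 8, applied to the recentering step, then gives (I1) and (I3). All prescribed profiles have norm at most $(2+5\Lambda)r_0$, so the projection of deployments is never active. This completes the induction.

Stage $j$ costs $O(Q_j(j+1)^2\log T)$ and lasts at least $Q_j4^j$ rounds. If $J\ge1$ is the last stage begun, then $Q_{J-1}4^{J-1}\le T$. In particular $J=O(\log T)$.

For $\rho(\Gamma)\le1$, summing the stage costs gives $O(\log^{N+4}T)$. For $\rho(\Gamma)>1$, we have $2^J=O(T^{1/(\overline d+2)})$, and the sum is
$$O\big(2^{J\overline d}\log^3T\big)=O\big(T^{\overline d/(\overline d+2)}\log^3T\big).$$
Finally, always deploying zero costs $O(T)$ for any $\Gamma$, which is the upper bound in part 3. ∎

## 6 Supercritical Regimes

**Two disjoint cores.** An upstream core can have several self-consistent states, while a downstream core can be stabilized by only one of them. If nothing flows back, the upstream agents cannot learn which one is needed.

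**Theorem 11 (Linear loss at every horizon).** *Suppose $\rho_2(\Gamma)\ge1$ and $\sigma\ge0$. There are a constant $c>0$ and two Gaussian systems satisfying Assumptions 1–4, indexed by $\nu=\pm1$, such that every decentralized learner has*
$$\tfrac12\mathbb E_+\operatorname{Reg}_T+\tfrac12\mathbb E_-\operatorname{Reg}_T\ge cR^2T\qquad\text{for every }T\ge1.$$
*This holds even if the agents share randomness and each is told its own map $B_i$. If $\rho_2(\Gamma)>1$, each system has a unique equilibrium.*

*Proof.* We use only the first coordinate of each agent and set all other coordinates of $B$ to zero. Let $S,S'$ attain $\rho_2(\Gamma)$. Take a shortest path $i_0\to\dots\to i_n$ from $S$ to $S'$. Its interior avoids $S\cup S'$.

Let $J=\Gamma_S/\rho(\Gamma_S)$, with left and right Perron vectors $p,q$. Define $J',p',q'$ in the same way for $S'$, with $\|p'\|_1=1$. Choose an edge $a\to i_0$ inside $S$ and an edge $a'\to i_n$ inside $S'$. For a singleton core, this edge is its loop. Put
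$$\epsilon=\min\{\Gamma_{i_0a}-J_{i_0a},\ \Gamma_{i_na'}-J'_{i_na'}\}\ge0.$$
This number is positive when $\rho_2(\Gamma)>1$.

Define a profile $x$ by $x_S=q$, by $x_{i_l}=\Gamma_{i_li_{l-1}}x_{i_{l-1}}$ for $0<l<n$, and by zero elsewhere. Scale $q$ so that $\|x\|=R$. Let $\psi(w)=\Gamma_{i_ni_{n-1}}w_{i_{n-1}}$ and $b=\psi(x)$, so that $b$ is a positive multiple of $R$. With $\mathbf e_i$ denoting coordinate vectors, set
$$
\begin{aligned}
B^\nu_S(w)&=Jw_S+\epsilon\,(|w_a|-q_a)\,\mathbf e_{i_0},\\
B^\nu_{i_l}(w)&=\Gamma_{i_li_{l-1}}w_{i_{l-1}}\qquad(0<l<n),\\
B^\nu_{S'}(w)&=J'w_{S'}+\big(b-\nu\psi(w)+\max\{\epsilon w_{a'},-b/2\}\big)\,\mathbf e_{i_n}.
\end{aligned}
$$
All other components are zero. The choice of $\epsilon$ gives (1), and $\nu x$ is an equilibrium.

For agents outside $S'$, the best responses depend neither on $\nu$ nor on $w_{S'}$. Couple the two systems by using the same noise and internal randomness. By induction on $t$, these agents act identically in both systems. In particular, the law of $\psi(w_t)$ does not depend on $\nu$.

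On the other hand, $p'^\top J'=p'^\top$ gives
$$\operatorname{res}(w)\ge p'^\top\big(B^\nu_{S'}(w)-w_{S'}\big)\ge p'_{i_n}\big(b/2-\nu\psi(w)\big). \tag{7}$$
For uniformly random $\nu$, the event $\nu\psi(w_t)\le0$ has probability at least $1/2$. The average expected loss in every round is therefore at least $\min_i\mu_i\,(p'_{i_n}b)^2/16$.

It remains to prove uniqueness when $\epsilon>0$. Let $w$ be an equilibrium. Multiplying its equations on $S$ by $p^\top$ gives $|w_a|=q_a$. Hence $w_S=Jw_S$, and $w_S=\pm q$. The choice $w_S=-\nu q$ gives $\nu\psi(w)=-b$, which contradicts (7). So $w_S=\nu q$. Multiplying the equations on $S'$ by $p'^\top$ now gives $w_{a'}=0$. Then $w_{S'}=J'w_{S'}$ is a multiple of $q'$ with a zero entry, so it vanishes. Thus $w=\nu x$. ∎

**One supercritical core.** A single core with spectral radius above one can hide the equilibrium among many nearly stable profiles.

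**Theorem 12 (Polynomial loss).** *Let $\sigma>0$ and $\epsilon\in(0,1)$. Let $J$ be a linear map on profiles whose blocks satisfy $\|J_{ia}\|_{\mathrm{op}}\le(1-\epsilon)\Gamma_{ia}$. Suppose $J^\top p=p$ and $p_i\ne0$ for some agent $i$. Suppose also that $\pi(x):=(\Gamma|x|)_i$ is a norm on a subspace $W\subseteq\ker(I-J)$ of dimension $n\ge1$.*

*Then there is $c>0$, independent of $R$ and $\sigma$, with the following property. If*
$$0<\Delta\le c\epsilon R\qquad\text{and}\qquad T\le\frac{\sigma_0^2}{\Delta^2}\Big(\frac{c\epsilon R}{\Delta}\Big)^n,$$
*then every learner, even a centralized one, has $\mathbb E\operatorname{Reg}_T\ge c\Delta^2T$ on some Gaussian system satisfying Assumptions 1–4.*

*Proof.* For small enough $c$, a volume argument gives $M\ge4(c\epsilon R/\Delta)^n$ points $x\in W$ with $\|x\|\le R$ and pairwise $\pi$-distances at least $2\Delta/\epsilon$. Since $\pi$ is a seminorm on all profiles, the sets $U_x=\{w:\pi(w-x)<\Delta/\epsilon\}$ are disjoint.

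Let $v$ equal $p_i/\|p_i\|_2$ in block $i$ and zero elsewhere. Define
$$B^x(w)=Jw+\min\{\Delta,\ \epsilon\,\pi(w-x)\}\,v,\qquad B^\circ(w)=Jw+\Delta v.$$
The map $B^x$ satisfies (1) and fixes $x$. It agrees with the reference map $B^\circ$ outside $U_x$, and differs from it by at most $\Delta$ inside. For $w\notin U_x$,
$$\langle p,B^x(w)-w\rangle=\|p_i\|_2\,\Delta,$$
so every round outside $U_x$ costs $\Omega(\Delta^2)$.

Let $T_x$ count the rounds spent in $U_x$. Some $x$ has $\mathbb E_\circ T_x\le T/M\le T/4$. For this $x$, the chain rule gives
$$\mathrm{KL}(\mathbb P_\circ\,\|\,\mathbb P_x)\le\frac{\Delta^2}{2\sigma_0^2}\cdot\frac TM\le\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\mathbb E_xT_x\le T/2$, and the claim follows after decreasing $c$ if necessary. ∎

*Proof of the lower bounds in Theorem 3.* Part 3 follows from Theorem 11.

For part 2, choose a strongly connected set $S$ with $\rho(\Gamma_S)>1$ and $\min_{i\in S}d_i=\underline d=:n$. Let $p^S,q^S$ be its left and right Perron vectors. Let $J$ act as $(\Gamma_S/\rho(\Gamma_S))\otimes I_n$ on the first $n$ coordinates of the agents in $S$, and as zero elsewhere. Take any $i\in S$, and set
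$$\epsilon=1-1/\rho(\Gamma_S),\qquad p=p^S\otimes\mathbf e_1,\qquad W=q^S\otimes\mathbb R^n .$$
Then $\pi(q^S\otimes z)=\rho(\Gamma_S)\,q^S_i\,\|z\|_2$, so Theorem 12 applies. For large $T$, taking $\Delta$ to be a small multiple of $T^{-1/(n+2)}$ gives loss $\Omega(T^{n/(n+2)})$. ∎

With $\sigma_0^2=8\Delta^2/\epsilon$ and $R=\Delta/(c\epsilon)$, the same construction gives loss $\Omega(\Delta^2T)$ for $T\le8/\epsilon$. This is the form of Theorem 8 of Mahrous and Di Pietro, now for every supercritical matrix. Each doubling of $R$ multiplies this horizon by $2^n$.

## 7 Discussion

**The split radius and its interpretation.** For irreducible $\Gamma$, the split radius is at least every real eigenvalue $\lambda\ne\rho(\Gamma)$. Indeed, a corresponding eigenvector $x$ is orthogonal to the left Perron vector, so it has entries of both signs. On $U=\{i:x_i>0\}$ we have $\Gamma_Ux_U\ge\lambda x_U$, and hence $\rho(\Gamma_U)\ge\lambda$. The same argument applies to $-x$. A second real eigenvalue of at least one therefore rules out a decentralized learning guarantee.

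**Examples.** The rank-one matrices $(1+\varepsilon)vv^\top$ of Mahrous and Di Pietro have $\rho_2\le(1+\varepsilon)/2$. For $\varepsilon<1$, the entire class of nonlinear systems with such a matrix is learnable, so a horizon restriction in their theorem is unavoidable. With scalar agents and $(1+\varepsilon)(1-\max_iv_i^2)<1$, the minimax loss is $\widetilde\Theta(T^{1/3})$.

For three scalar agents with $\Gamma=c(\mathbf 1\mathbf 1^\top-I)$, we have $\rho=2c$ and $\rho_2=0$. The loss is at most polylogarithmic for $c\le\frac12$, is $\widetilde\Theta(T^{1/3})$ for $\frac12<c<1$, and is $\widetilde\Theta(T^{1/2})$ for every $c>1$. The last lower bound is Theorem 12 with $J=I-\mathbf 1\mathbf 1^\top$, $p=(1,-1,0)$, $i=1$ and $W=\mathbf 1^\perp$. By contrast, $\Gamma=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ has spectral radius one and forces linear loss.

**Coordination.** A centralized learner is a single agent with risk $\sum_iF_i$, and a single agent has $\rho_2=0$. Theorem 3 therefore gives it loss $\widetilde O(T^{N/(N+2)})$ for every $\Gamma$. Full coordination removes the linear phase altogether. In the cases of Corollary 4, it saves at most logarithmic factors in $T$.

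**Limitations and extensions.** The boundaries between the three phases are exact for all matrices. We do not determine the exponent of the middle phase in general when $\underline d<\overline d$, and we have not optimized the logarithmic factors. The learner's constants grow at least exponentially with $N$, and it requires cooperative agents who know $\Gamma$ and share a clock. Finally, Theorem 11 uses the unconstrained domains of the original model. On compact convex domains, Brouwer's theorem gives the downstream agents an equilibrium for every upstream choice, so that construction does not apply.

## Appendix A: Proof of Lemma 10, Part 2

Suppose $\rho(\Gamma_C)=1$. The only core in $C$ is then $C$ itself, so $K=C$. No edge leads from $C$ to $A(C)\setminus C$. Hence
$$f_C(u)=u-B_C\big(u,w^\star_{A(C)\setminus C}\big).$$

*Step 1: Monotonicity.* Let $p,q$ be left and right Perron vectors of $\Gamma_C$, scaled so that the weights $\omega_i=p_i/q_i$ have maximum one. As in Schur's test, the Cauchy–Schwarz inequality gives
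$$\sum_i\omega_i(\Gamma_Cx)_i^2\le\sum_i\omega_iq_i\sum_a\Gamma_{ia}\frac{x_a^2}{q_a}=\sum_a\omega_ax_a^2 .$$
By (1), the map $u\mapsto u-f_C(u)$ is nonexpansive in the norm $(\sum_i\omega_i\|u_i\|_2^2)^{1/2}$. The Lipschitz map $g(u)=(\omega_if_C(u)_i)_{i\in C}$ is therefore monotone:
$$\langle g(u)-g(v),u-v\rangle\ge0.$$

The condition on $\zeta$ is that, for every class of spectral radius one,
$$8\cdot75^NN\zeta\le\min_i\omega_i . \tag{8}$$
Put $\beta=N\zeta$ and $\theta_n=75^n\beta$. To an answer $(\hat f,\lambda)$ at $u$, associate the vector $e=(\omega_i\hat f_i/\lambda)_{i\in C}$. By (6),
$$\|e-g(u)/\lambda\|_1\le\beta,\qquad\|g(u)\|_1\le4N\lambda. \tag{9}$$

*Step 2: Nested bisection.* We prove the following claim by induction on $n\le N$.

*Let $Y\subseteq\mathcal Q_C$ be a box with at most $n$ nondegenerate sides and longest side $s$. With $O((j+1)^n)$ queries, one can find a queried point $u\in Y$ whose answer $e$ satisfies*
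$$\langle e,u-v\rangle\le\theta_ns\qquad\text{for all }v\in Y. \tag{10}$$

If $Y$ is a point, one query suffices. Otherwise we use the theorem of Hartman and Stampacchia (1966): since $g$ is continuous and $Y$ is compact and convex, some $z\in Y$ satisfies $\langle g(z),v-z\rangle\ge0$ for all $v\in Y$. By monotonicity and (9), every query at a point $u\in Y$ has
$$\langle e,u-z\rangle\ge-\beta\|u-z\|_\infty. \tag{11}$$

We maintain a box $X\subseteq Y$ that contains $z$ and has sides at most $h$. Initially $X=Y$ and $h=s$. In each pass, let $X^+$ be the set of points of $Y$ within $\ell_\infty$-distance $h$ of $X$. This is a box with sides at most $3h$.

For each nondegenerate coordinate $a$ of $Y$, let $t$ be the midpoint of side $a$ of $X$. Apply the induction hypothesis to the slice $\Sigma=X^+\cap\{v_a=t\}$. It returns $(u,e)$ with
$$\langle e,u-v\rangle\le3\theta_{n-1}h\qquad\text{for all }v\in\Sigma. \tag{12}$$
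If this pair satisfies (10), stop. Otherwise some $v\in Y$ violates (10). The point $v'=z+(h/s)(v-z)$ lies in $X^+$, and (11) gives $\langle e,u-v'\rangle>(\theta_n-3\beta)h$. The team can therefore compute a point $v''\in X^+$ with the same property, by maximizing over $X^+$.

Suppose $v''_a\le t$; the other case is symmetric. If $z_a>t+h/4$, then $(1-\alpha)z+\alpha v''\in\Sigma$ for some $\alpha\in[1/12,1]$. At this point the left side of (12) exceeds
$$-3\beta h+\frac{(\theta_n-3\beta)h}{12}\ge3\theta_{n-1}h,$$
where we used $\theta_n\ge36\theta_{n-1}+39\beta$. This contradicts (12). So $z_a\le t+h/4$, and side $a$ of $X$ can be shortened to length at most $3h/4$. After treating all coordinates, replace $h$ by $3h/4$.

After $O(j+1)$ passes, we have $4Nh\le\beta s$ and $\|g(u)-g(z)\|_1\le\beta r_j$ for all $u\in X$. Query any such $u$. For $v\in Y$, (9) and $\lambda\ge r_j$ give
$$\langle e,u-v\rangle\le\beta s+\frac{\langle g(u),u-z\rangle+\langle g(u)-g(z),z-v\rangle+\langle g(z),z-v\rangle}{\lambda}\le3\beta s\le\theta_ns .$$
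Each pass makes at most $n$ recursive calls, so the query bound follows.

*Step 3: Conclusion.* Apply the claim with $Y=\mathcal Q_C$, $n=N$ and $s=4R$. Take $v=w_C^\star-R\operatorname{sign}(e)$, which lies in $\mathcal Q_C$. Then (10) reads
$$\langle e,u-w_C^\star\rangle+R\|e\|_1\le4R\theta_N .$$
Since $g(w_C^\star)=0$, monotonicity and (9) bound the first term below by $-4R\beta$. Thus $\|e\|_1\le8\theta_N\le\min_i\omega_i$ by (8), and so $\|\hat f\|\le\lambda$. By (6), this forces $\lambda=r_j$ and $\|f_C(u)\|\le4r_j$. ∎
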